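# Sufficient Decrease and Almost Everywhere Global Convergence on Compact Manifolds of Negative Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**

A descent method along geodesics may stall at a critical or singular point which is neither a zero of the given field nor a global minimizer. We show that, on a compact manifold of negative sectional curvature, two deterministic methods based on Armijo's sufficient decrease test almost never do so.

§1 describes the methods and the earlier work. §2 shows that sufficient decrease separates the iterates. §3 studies long geodesic steps. §4–§5 prove the convergence theorems. §6 identifies the geometric obstruction on other compact manifolds.

The main theorems assume compactness and negative curvature, and hold for almost every initial point. For almost every smooth vector field, in the sense of prevalence, the damped Riemann–Newton method drives the energy to its global minimum, and converges quadratically to a zero if there is one. For every Morse function and all but countably many dyadic grids of steplengths, steepest descent with the largest admissible steplength converges to a global minimizer. Both statements fail on the round sphere. No bound on the number of iterations is claimed.

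**Mathematics Subject Classification:** 65K05, 65H10, 90C26, 53C22, 37D40

**Key words:** zeros of tensor fields, Riemann–Newton method, sufficient decrease, global minima, negative curvature, prevalence.

## 1 Geodesic line searches for zeros and global minima

Let $(M,g)$ be a compact connected Riemannian manifold without boundary, of dimension $n\ge2$ and sectional curvature $K$. All data are $C^\infty$ unless stated otherwise. We fix $\sigma\in(0,\frac12)$. The letters $c,C$ denote positive constants which may change from line to line.

**The damped Riemann–Newton method.** Let $E$ be a Euclidean vector bundle of rank $n$ with a metric connection, for example $TM$ or $T^*M$. A section $X$, called a field, has the energy $f=\frac12\|X\|^2$. Where $\nabla X(x)$ is invertible, the Newton vector
$$N(x)=-(\nabla X(x))^{-1}X(x)$$
satisfies $df(N)=-2f$. The method is
$$x_{i+1}=\exp_{x_i}(r_iN(x_i)),\tag{1}$$
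where $r_i$ is the first of the numbers $r=1,\frac12,\frac14,\dots$ which passes Armijo's test [3]
$$f(\exp_{x_i}(rN(x_i)))\le(1-2\sigma r)f(x_i).\tag{2}$$
The points examined in (2) are the *trial points*. The method *breaks down* if some $\nabla X(x_i)$ is singular.

**Steepest descent.** For $\varphi:M\to\mathbb R$, put
$$F_t(x)=\exp_x(-t\operatorname{grad}\varphi(x)),\qquad D_t=\varphi\circ F_t-\varphi+\sigma t\|\operatorname{grad}\varphi\|^2 .$$
Given a grid $\mathcal T=\{\tau2^j\mid j\in\mathbb Z\}$, $\tau>0$, the method is
$$x_{i+1}=F_{t_i}(x_i),\qquad t_i=\max\{t\in\mathcal T\mid D_t(x_i)\le0\}.\tag{3}$$
At a critical point the sequence is stationary. If $\ell$ is any lower bound for $\varphi$, then $t_i$ is found by halving from the largest grid value not exceeding $(\varphi(x_i)-\ell)/(\sigma\|\operatorname{grad}\varphi(x_i)\|^2)$. It is essential that no fixed upper bound is imposed on $t_i$.

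Udrişte [19] extended the sufficient decrease principle of Ortega and Rheinboldt [15] to such iterations. He suggested that descent on the energy, in particular the Riemann–Newton method, can find zeros of any tensor field. The principle itself gives only that the derivative of $f$ in the unit search direction tends to zero.

The Riemann–Newton method converges near nondegenerate zeros [1], [9]. For damped versions, convergence to a zero requires a regularity assumption at a cluster point [4]. Such an assumption is needed in $\mathbb R^n$, where Newton iterations with line search can stall at singular points [5], [16]. Smale's global Newton method [17] requires boundary conditions. Sumi's almost sure convergence theorem [18] uses random relaxation parameters and concerns polynomials in one complex variable. For steepest descent on general nonconvex functions, the known conclusions concern critical points [13] and the avoidance of strict saddles [12]; they do not exclude local minima.

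In [19, §4] the exponential divergence of geodesics appears as a difficulty for descent methods, and recent lower bounds confirm this for convex problems [6], [7]. We prove that on a compact manifold the same divergence removes the false limits.

1) If $K<0$, then for almost every field and almost every $x_1$, the method (1)–(2) satisfies $f(x_i)\to\min f$ (Theorem 4.1).

2) If $K<0$, then for every Morse function, all but countably many $\tau$, and almost every $x_1$, the method (3) converges to a global minimizer (Theorem 5.1). After a generic weighting of the energy, the same method approaches the zeros of any tensor field that has one (Corollary 5.2).

3) Both conclusions fail if an open family of geodesics misses an open set. For $C^1$-generic fields with zeros and generic initial points, this is the only obstruction to the Newton method (Theorem 6.2).

"Almost every field" refers to prevalence [10]. A Borel set in the space of $C^\infty$ fields is *prevalent* if some compactly supported probability measure gives full measure to all its translates. Prevalent sets are dense. In finite dimension they are the sets of full Lebesgue measure.

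The mechanism is the following. When a method stalls, its first trial steps become very long. Their endpoints spread over $M$, and one of them eventually passes the test. Neither method makes a random choice, so the main task is to control the dependence between these endpoints and the preceding iterates.

## 2 Sufficient decrease separates the iterates

**2.1. Lemma.** *Suppose that $f$, $\|df\|$ and $\|\operatorname{Hess}f\|$ are bounded by $b$, and let $\varepsilon>0$. There exists $\gamma=\gamma(b,\varepsilon,\sigma)>0$ with the following property. If $S\ge1$ and the sequence (1)–(2) satisfies*
$$f(x_i)\ge\varepsilon,\qquad\|N(x_i)\|<S\qquad(i<k),\tag{4}$$
*then $d(x_i,x_k)\ge\gamma S^{-2}$ for all $i<k$, and at most $\gamma^{-1}S^3$ trial points are examined in producing $x_2,\dots,x_k$.*

**Proof.** The Taylor formula gives
$$f(\exp_x(rN))\le f(x)-2rf(x)+\tfrac12br^2\|N\|^2 .$$
Hence (2) holds for $r\le2f(x_i)/(b\|N(x_i)\|^2)$, and $r_i\ge\min\{1,\varepsilon/(bS^2)\}$. Each of the first $k-1$ steps therefore decreases $f$ by at least $cS^{-2}$. Since $f$ is $b$-Lipschitz, the separation follows. Also $k\le CS^2$, and step $i$ uses $1+\log_2(1/r_i)\le CS$ trials. ∎

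**2.2. Lemma.** *If all zeros of $X$ are nondegenerate and $f(x_i)\to0$, then $r_i=1$ for large $i$, and $x_i$ converges quadratically to a zero.*

**Proof.** There are finitely many zeros, and for large $i$ we have $\|N(x_i)\|\le C\|X(x_i)\|$. The Taylor formula with parallel translation gives
$$\|X(\exp_{x_i}N(x_i))\|\le C\|N(x_i)\|^2\le C\|X(x_i)\|^2 .$$
Thus the full step is eventually accepted and the steplengths are summable. Near the limit, $\|X\|$ is comparable with the distance to it. ∎

## 3 Influence of negative curvature on long steps

In §3–§5 we suppose $K\le-a^2<0$, with $a>0$. Let $\pi:\widetilde M\to M$ be the universal covering. We use one result on geodesic flows [2], [8]:

*If $M$ is compact and $K<0$, then every horosphere of $\widetilde M$ has dense projection in $M$.*

The spreading of large spheres is classical, see [14]. We need a lower bound which is uniform down to very small pieces, and we derive it by the usual bounded distortion argument.

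A *front* is a hypersurface
$$\Sigma=\{\exp_p((1+h(v))v)\mid v\in T_p\widetilde M,\ \|v\|=1\},\qquad\|h\|_{C^4}\le\varepsilon_0 .$$
Unit geodesic spheres have principal curvatures at least $a\coth a>a$. We fix $\varepsilon_0$ so small that every front bounds a convex body and has principal curvatures at least $a$. Its outer unit normal is denoted by $\nu$.

**3.1. Lemma.** *For each nonempty open set $B\subset M$ there exist $c,t_0>0$ such that, for every front $\Sigma$, every Borel set $D\subset\Sigma$ and every $t\ge t_0$,*
$$\operatorname{area}\{q\in D^+\mid\pi(\exp_qt\nu(q))\in B\}\ge c\operatorname{area}D,$$
*where $D^+$ is the $e^{-at/2}$-neighbourhood of $D$ in $\Sigma$.*

**Proof.** Let $s$ be the distance to the body bounded by $\Sigma$. Put $\Sigma_t=\{s=t\}$ and $U=\operatorname{Hess}s$. The Riccati equation
$$\nabla_{\partial_s}U+U^2+R(\cdot,\partial_s)\partial_s=0\tag{5}$$
shows that the principal curvatures of all $\Sigma_t$ lie in a fixed interval $[a,C]$. A Jacobi field $J$ obtained by varying $q\in\Sigma$ satisfies $J'=UJ$, and so
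$$\|J(s)\|\le e^{-a(t-s)}\|J(t)\|,\qquad0\le s\le t.\tag{6}$$

Differentiate (5) along $J$. Since $R$ and $\nabla R$ are bounded,
$$\nabla_{\partial_s}(\nabla_JU)=-U\nabla_JU-(\nabla_JU)U+O(\|J\|).$$
As $U\ge0$, the Hilbert–Schmidt norm of $\nabla_JU$ increases at a rate at most $C\|J\|$. Its initial value is at most $C\|J(0)\|$. By (6), $\|\nabla_JU\|\le C\|J\|$ for all $s$.

The Jacobian of the normal map $\Sigma\to\Sigma_t$ is $\exp\int_0^t\operatorname{tr}U\,ds$. Using (6) again, we see that its logarithm is a $C$-Lipschitz function on $\Sigma_t$. By the Gauss equation, $\Sigma_t$ has uniformly bounded curvature. Let $\mu$ be the area measure of $\Sigma$ transported to $\Sigma_t$. The Bishop–Gromov inequality now gives, for intrinsic balls of $\Sigma_t$,
$$\mu(B(q,\eta))\ge c(\eta,L)\,\mu(B(q,L)),\qquad0<\eta<L.\tag{7}$$

Choose an open ball $B'$ whose $\eta$-neighbourhood lies in $B$. We claim that, for some $L$ and all large $t$, uniformly in $\Sigma$, each point of $\Sigma_t$ is within intrinsic distance $L$ of $\pi^{-1}(B')\cap\Sigma_t$.

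Otherwise there are counterexamples $q_k$ with $t_k,L_k\to\infty$. After applying deck transformations and passing to a subsequence, $q_k\to q$ and the convex bodies, whose diameters are bounded, tend to a point at infinity. The functions $s-t_k$ and their gradients then converge, locally uniformly, to a Busemann function vanishing at $q$ and to its gradient. The corresponding horosphere is connected and has dense projection, so it contains a compact $C^1$ path from $q$ to $\pi^{-1}(B')$. Project this path normally onto $\Sigma_{t_k}$. The projections have bounded lengths and, for large $k$, they start near $q_k$ and end in $\pi^{-1}(B')$. This is a contradiction.

Take a maximal $2\eta$-separated subset $\{q_j\}$ of $\pi^{-1}(B')\cap\Sigma_t$. The balls $B(q_j,\eta)$ are disjoint and project into $B$, while the balls $B(q_j,L+2\eta)$ cover $\Sigma_t$. Sum (7) over those large balls which meet the image of $D$. By (6), the corresponding small balls come from points within distance $2(L+2\eta)e^{-at}$ of $D$. For large $t$ these points lie in $D^+$. ∎

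**3.2. Corollary.** *For each nonempty open set $B\subset M$ there exist $c,S_0>0$ with the following property. If $S\ge S_0$ and $Q\subset\{w\in T_xM\mid\|w\|\ge S\}$ is a cube of side $\delta\in[e^{-\sqrt S},1]$, then*
$$\operatorname{vol}\{w\in Q\mid\exp_xw\in B\}\ge c\operatorname{vol}Q .$$

**Proof.** Let $Q'$ be the concentric cube of side $\delta/2$. The exponential map identifies the unit tangent sphere with a front, in a uniformly bi-Lipschitz way. For each $t\ge S$, apply Lemma 3.1, with time $t-1$, to the directions of $Q'\cap\{\|w\|=t\}$. The enlarged set of vectors lies in $Q$, because $Cte^{-a(t-1)/2}<\delta/4$. Integrate with respect to $t^{n-1}dt$. ∎

## 4 Global convergence of the damped Riemann–Newton method

**4.1. Theorem.** *Let $M$ be compact with $K<0$. For almost every $C^\infty$ field $X$, and almost every $x_1\in M$:*

*1) the method (1)–(2) never breaks down;*

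*2) $f(x_i)\to\min_Mf$;*

*3) if $X$ has a zero, then $x_i$ converges quadratically to a zero.*

*The same holds for $X=d\varphi$, for almost every $\varphi\in C^\infty(M)$.*

**Proof.** We construct a random field $Y$, whose law has compact support, such that for every fixed $X_0$ and $x_1$ the conclusions hold almost surely for $X=X_0+Y$. The iterates are Borel functions of $(X,x_1)$, so Fubini's theorem then gives the result. Product measures on infinitely many perturbation parameters are a known tool in prevalence arguments [11].

*Step 1. The random field.* Fix a large $m_0$. For $m\ge m_0$ put $\rho_m=2^{-m}$ and $\alpha_m=e^{-m^2}$. Partition $M$ into at most $C\rho_m^{-n}$ Borel sets $P_{mj}\subset B(p_{mj},\rho_m)$, and write $V_{mj}=B(p_{mj},2\rho_m)$.

Let $\chi$ be a smooth cutoff, equal to $1$ on $[0,\frac32]$ and supported in $[0,2)$. In normal coordinates $z$ at $p_{mj}$ and a radially parallel frame of $E$, set
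$$Y_{mj}=\alpha_m\,\chi(|z|/\rho_m)\,(\xi^0+\xi^1z),\qquad\xi=(\xi^0,\xi^1)\in[-1,1]^q,\quad q=n+n^2 .$$
For exact 1-forms, use instead the differential of $\alpha_m\chi(|z|/\rho_m)(\xi^0\cdot z+\frac12z\cdot\xi^1z)$, with $\xi^1$ symmetric and $q=n+n(n+1)/2$. In that case all the matrices $A$ below are symmetric.

The coefficient vectors $\xi=\xi_{mj}$ are independent and uniformly distributed. The series $Y=\sum Y_{mj}$ converges in every $C^k$ norm, uniformly in the coefficients. Hence its law has compact support, and the constant $b$ of Lemma 2.1 can be chosen independently of the coefficients.

For $y\in P_{mj}$, the map $\xi\mapsto(Y_{mj}(y),\nabla Y_{mj}(y))$ is $\alpha_m$ times a linear isomorphism with uniformly bounded inverse. In particular, the parametric transversality theorem, applied to the coefficients of level $m_0$, shows that almost surely all zeros of $X$ are nondegenerate. By Lemma 2.2, it remains to prove 1) and 2).

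*Step 2. The first iterate in a small ball.* Fix $m,j$, and freeze all coefficients except $\xi=\xi_{mj}$. Write $f_\xi$, $N_\xi$ for the energy and the Newton vector.

Suppose $x_1\notin V_{mj}$. Run an auxiliary method, identical with (1)–(2) except that it rejects every trial point in $V_{mj}$. This run may break down or backtrack forever, but it does not depend on $\xi$. List its trial points in $V_{mj}$, in order, as $y_1,y_2,\dots$, and let $\beta_1,\beta_2,\dots$ be the corresponding right-hand sides of (2).

The true run agrees with the auxiliary run until it accepts one of these points. Thus it first enters $V_{mj}$ by accepting trial number $l$ of this list precisely when $\xi$ belongs to
$$W_l=\{\xi\in[-1,1]^q\mid f_\xi(y_l)\le\beta_l,\ \ f_\xi(y_h)>\beta_h\text{ for }h<l\}.\tag{8}$$
The sets $W_l$ are disjoint. Each function $\xi\mapsto f_\xi(y_h)$ is convex. If $x_1\in V_{mj}$, we take the list consisting of $y_1=x_1$ alone, with $W_1=[-1,1]^q$.

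For each $y_l\in P_{mj}$, the matrix $\nabla X(y_l)$ is singular only for a null set of $\xi$. If the method breaks down at $x_k$, then $x_k$ differs from all previous iterates. For some $m,j$ it therefore lies in $P_{mj}$ and is the first iterate in $V_{mj}$. Taking a countable union of null events proves 1).

*Step 3. The first long step.* Fix $\varepsilon>0$, a number $r\in\{1,\frac12,\dots\}$, and a nonempty open set $B$. Put
$$S=2^{m/3},\qquad\delta=e^{-m^3}.$$
Let $\mathcal E_m$ be the event that, for some $k$, condition (4) holds, $N(x_k)$ is defined and $\|N(x_k)\|\ge S$. This index $k=k_m$ is unique. Let $\mathcal H_m\subset\mathcal E_m$ be the event that, in addition, $\exp_{x_k}(rN(x_k))\in B$.

We claim that, for every event $\mathcal C$ depending only on the levels below $m$,
$$\mathbb P(\mathcal C\cap\mathcal H_m)\ge c\,\mathbb P(\mathcal C\cap\mathcal E_m)-o(1)\qquad(m\to\infty),\tag{9}$$
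where $c$ is the constant of Corollary 3.2.

Split $\mathcal E_m$ according to the set $P_{mj}$ containing $x_k$. Fix $j$ and freeze the coefficients as in Step 2. For large $m$ we have $\gamma S^{-2}>3\rho_m$, so Lemma 2.1 shows that $x_k$ is the first iterate in $V_{mj}$. Consequently the event $\mathcal E_m\cap\{x_k\in P_{mj}\}$ is the disjoint union of the sets
$$\Omega_l=W_l\cap\{\xi\mid\|N_\xi(y_l)\|\ge S\}.$$
Here $l$ ranges over the indices for which $y_l\in P_{mj}$ and the preceding iterates of the auxiliary run satisfy (4). This set of indices does not depend on $\xi$. By Lemma 2.1, $\Omega_l$ is empty for $l>CS^3$.

Fix such an $l$, and use the affine coordinates
$$(u,A)=(X(y_l),\nabla X(y_l))$$
in place of $\xi$. They range over a convex subset of a fixed ball, with a constant density at most $C\alpha_m^{-q}$.

Fix an invertible $A$. By (8), the section $\Omega_l(A)=\{u\mid(u,A)\in\Omega_l\}$ is a Boolean combination of at most $l+2$ convex sets. One of them is the ellipsoid $\|A^{-1}u\|<S$.

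Tile $T_{y_l}M$ by cubes $Q$ of side $\delta$. The sets $-AQ$ tile the $u$-space and have diameters at most $C\delta$. If $-AQ\subset\Omega_l(A)$, then $\|w\|\ge S$ on $Q$. For large $m$ we have $r\delta\ge e^{-\sqrt{rS}}$, so Corollary 3.2 applies to $rQ$. Hence a proportion at least $c$ of the points $u\in-AQ$ satisfy $\exp_{y_l}(-rA^{-1}u)\in B$.

Every other tile meeting $\Omega_l(A)$ meets the boundary of one of the $l+2$ convex sets. Inside a fixed ball, the $C\delta$-neighbourhood of the boundary of any convex set has volume $O(\delta)$. These tiles therefore have total volume at most $C(l+2)\delta$. Note that no bound on $A^{-1}$ has been used.

Integrate over $A$ and over the frozen coefficients, restricted to $\mathcal C$, and sum over $l$ and $j$. We obtain (9), with an error at most
$$C\rho_m^{-n}S^6\alpha_m^{-q}\delta=C\,2^{(n+2)m}e^{qm^2-m^3}\longrightarrow0 .$$

*Step 4. The trial points cannot avoid $B$.* Fix $i_0$, and let $\mathcal A$ be the event that the method never breaks down, that $f(x_i)\ge\varepsilon$ for all $i$, and that
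$$\exp_{x_i}(rN(x_i))\notin B\qquad\text{for all }i\ge i_0 .$$
By Lemma 2.1, $\mathcal A\subset\mathcal E_m$ for every $m$. On $\mathcal A$ we have $k_m\to\infty$, whence $\mathbb P(\mathcal A\cap\mathcal H_m)\to0$.

Given $\eta>0$, choose an event $\mathcal C$ depending on finitely many levels, with $\mathbb P(\mathcal A\triangle\mathcal C)<\eta$. Letting $m\to\infty$ in (9) gives $\eta\ge c(\mathbb P(\mathcal A)-\eta)$. Hence $\mathbb P(\mathcal A)=0$.

*Step 5. The limit of the energy.* Suppose $\lambda=\lim f(x_i)>\min f$. Choose a rational $\varepsilon\in(0,\lambda)$, a number $r\in\{1,\frac12,\dots\}$, and a set $B$ from a countable basis of $M$, such that $f<(1-2\sigma r)\lambda$ on $B$.

Whenever $\exp_{x_i}(rN(x_i))\in B$, the number $r$ passes (2). Then $r_i\ge r$ and
$$f(x_{i+1})\le(1-2\sigma r)f(x_i).$$
For large $i$ the right-hand side is less than $\lambda$, which is impossible. So one of countably many null events of Step 4 occurs. This proves 2). ∎

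**Remark.** No topological hypothesis on $E$ is used. The theorem applies, for example, to vector fields on compact hyperbolic 3-manifolds, whose Euler characteristic vanishes.

## 5 Global minima by steepest descent and zeros of tensor fields

For steepest descent we can replace prevalence by an explicit hypothesis. The variation of the initial point takes over the role of the random coefficients.

**5.1. Theorem.** *Let $M$ be compact with $K<0$, and let $\varphi\in C^\infty(M)$. Suppose that every critical point with $\varphi>\min\varphi$ is nondegenerate. Then, for all but countably many $\tau>0$, and for almost every $x_1$, the sequence (3) satisfies*
$$\varphi(x_i)\to\min_M\varphi .$$
*If $\varphi$ is a Morse function, this sequence converges to a global minimizer.*

**Proof.** Call a critical point *spurious* if it is not a global minimizer. There are at most countably many such points.

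*Step 1. Choice of the grid.* Fix $x$ and consider the geodesic $s\mapsto F_s(x)$. Let $I_t(v)$ be the minimum of its index form on $[0,t]$, over the fields equal to $v$ at $0$ and to $0$ at $t$. By the Jacobi equation, $dF_t(x)$ is singular exactly when the quadratic form $I_t-\operatorname{Hess}\varphi(x)$ is degenerate.

The form $I_t$ strictly decreases with $t$, as one sees by extending a minimizing field by zero. Hence $dF_t(x)$ is singular for at most $n$ values $t>0$. It follows that the critical set of $F_t$ has positive volume for at most countably many $t$.

If $p$ is spurious and $H=\operatorname{Hess}\varphi(p)$, then
$$dF_t(p)=I-tH,\qquad D_t(p)=0,\qquad dD_t(p)=0,\qquad\operatorname{Hess}D_t(p)=tH^2\bigl(tH-2(1-\sigma)I\bigr).$$
After excluding countably many $\tau$, we may assume the following for all $t\in\mathcal T$. Inverse images of null sets under $F_t$ are null, and the two matrices above are invertible at every spurious point. In particular, almost no orbit reaches a spurious point in finitely many steps.

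*Step 2. Orbits with a wrong limit.* Suppose that no iterate is critical and that $\lambda=\lim\varphi(x_i)>\min\varphi$. The Taylor formula gives $t_i\ge c$, so $\operatorname{grad}\varphi(x_i)\to0$. The cluster points thus belong to a finite set of nondegenerate critical points of level $\lambda$. For large $i$,
$$\sigma t_i\|\operatorname{grad}\varphi(x_i)\|^2\le\varphi(x_i)-\varphi(x_{i+1})\le\varphi(x_i)-\lambda\le C\|\operatorname{grad}\varphi(x_i)\|^2.\tag{10}$$
Hence $t_i$ is bounded, $\varphi(x_i)-\lambda$ decays geometrically, and $x_i$ converges geometrically to a spurious point $p$. For a Morse function the same argument works when $\lambda=\min\varphi$, so the last assertion of the theorem follows from the first.

Use normal coordinates at $p$, and now number the iterates from $0$. By (10), a tail of the orbit starts in the set $\mathcal A$ of points $x=x_0$ whose orbits satisfy
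$$t_k\in\mathcal T_0,\qquad0<|x_k|\le\rho\,\theta^k,\qquad\varphi(x_k)-\varphi(p)\ge\kappa|x_k|^2\qquad(k\ge0).\tag{11}$$
Here $\mathcal T_0\subset\mathcal T$ is finite, and $\theta\in(0,1)$ and $\kappa>0$ are rational. The radius $\rho$ may be taken as small as we wish, depending on these data. There are countably many choices, so by Step 1 it suffices to prove that $\mathcal A$ is null.

*Step 3. Nearby orbits use the same steplengths.* Choose $\rho$ so that all $F_t$, $t\in\mathcal T_0$, are $L$-bi-Lipschitz embeddings of the ball $|x|\le2\rho$, for some $L\ge1$. Let $Z$ be the union of the zero sets of the functions $D_t$, $t\in\mathcal T_0$, in this ball. It contains $p$. By the Morse lemma, if $\rho$ is small, the $\delta$-neighbourhood of $Z$ has volume at most $C\delta$. Therefore
$$\operatorname{vol}\{x\in\mathcal A\mid d(x_k,Z)\le\delta\}\le C(|\mathcal T_0|L^n)^k\delta .$$
By the Borel–Cantelli lemma, almost every $x\in\mathcal A$ satisfies
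$$d(x_k,Z)\ge c(x)e^{-k^2}\qquad(k\ge0).\tag{12}$$

Suppose that $\operatorname{vol}\mathcal A>0$, and take a density point $x\in\mathcal A$ satisfying (12). Using the steplengths of its orbit, put
$$G_k=F_{t_{k-1}}\circ\dots\circ F_{t_0},\qquad\Delta_k=B(x,e^{-2k^2}),\qquad\Omega_k=G_k(\Delta_k).$$
All intermediate images of $\Delta_k$ have diameter $O(L^ke^{-2k^2})$. For large $k$ they miss $Z$, by (12). Consequently every $y\in\mathcal A\cap\Delta_k$ uses the same first $k$ steplengths as $x$, and $y_k=G_k(y)$.

The logarithm of the Jacobian of $G_k$ varies on $\Delta_k$ by $O(kL^ke^{-2k^2})$, which tends to zero. If $\Omega_k'$ is the image of the concentric ball of half the radius, then
$$\operatorname{vol}\Omega_k'\ge c\operatorname{vol}\Omega_k,\qquad d(\Omega_k',\partial\Omega_k)\ge cL^{-k}e^{-2k^2}.\tag{13}$$

*Step 4. A long trial step.* Choose an open ball $B$ with $\sup_B\varphi<\varphi(p)$. Choose $T_k\in\mathcal T$ such that
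$$s_k=T_k\|\operatorname{grad}\varphi(x_k)\|\in[k^4,2k^4).$$
Then $T_k\to\infty$. Since $|x_k|\ge ce^{-k^2}$, we have, uniformly on $\Omega_k$,
$$T_k\|\operatorname{grad}\varphi\|=s_k+o(1),\qquad T_k\|\operatorname{grad}\varphi\|^2=O(k^4\theta^k).\tag{14}$$
We claim that, along a subsequence,
$$\operatorname{vol}\{y\in\Omega_k\mid F_{T_k}(y)\in B\}\ge c\operatorname{vol}\Omega_k.\tag{15}$$

Work in $\widetilde M$, near a lift of $p$. Put $\varrho=|x_k|$, $Q(z)=\frac12g(Hz,z)$ and $e=-\operatorname{grad}\varphi/\|\operatorname{grad}\varphi\|$. Along a subsequence, $x_k/\varrho\to z_*$, and $Q(z_*)\ge\kappa$ by (11). Writing $y=\exp_p(\varrho z)$, we have
$$\varrho^{-2}(\varphi(y)-\varphi(p))\to Q(z),\qquad\exp_ye(y)\to\exp_p(-Hz/\|Hz\|),$$
in $C^\infty$ on a fixed neighbourhood of $z_*$.

Since $dQ(z_*)(z_*)=2Q(z_*)>0$, the limit map embeds a piece of the level set of $Q$ through $z_*$ into the unit sphere about $p$. Now take any level set of $\varphi$ meeting $\Omega_k'$. For large $k$, the map $y\mapsto\exp_ye(y)$ sends the corresponding piece of this level set onto a radial graph which is $C^4$-close to a piece of that sphere. In the variable $z$ this map is uniformly bi-Lipschitz.

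By a cutoff, a fixed smaller piece of the graph, containing the image of $\Omega_k$ on this level, extends to a front. By the Gauss lemma, the geodesics $s\mapsto\exp_yse(y)$ cross it in the direction of the outer normal.

Apply Lemma 3.1 with time $s_k-1$, with a ball compactly contained in $B$, and with $D$ the image of the part of the level set lying in $\Omega_k'$. By (13) and $s_k\ge k^4$, the set $D^+$ comes from points of $\Omega_k$. By (14), each of these points whose geodesic is in the smaller ball at time $s_k$ satisfies $F_{T_k}(y)\in B$. Finally, $\|\operatorname{grad}\varphi\|$ is constant on $\Omega_k$ up to a factor $1+o(1)$, so the coarea formula and (13) give (15).

*Step 5. Contradiction.* If $y\in\Omega_k$ and $F_{T_k}(y)\in B$, then $D_{T_k}(y)<0$ for large $k$, by (14) and the choice of $B$. The steplength at $y$ is then at least $T_k>\max\mathcal T_0$, so $G_k^{-1}(y)\notin\mathcal A$. By (15) and the Jacobian estimate, a fixed positive proportion of $\Delta_k$ lies outside $\mathcal A$. This contradicts the choice of $x$ as a density point. ∎

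**5.2. Corollary.** *Let $M$ be compact with $K<0$, and let $\iota:M\to\mathbb R^q$ be a smooth embedding. Let $T$ be any $C^\infty$ tensor field having a zero. For almost every $v\in\mathbb R^q$, all but countably many $\tau$, and almost every $x_1$, the method (3) applied to*
$$\varphi=e^{\langle v,\iota\rangle}\|T\|^2$$
*satisfies $\|T(x_i)\|\to0$.*

**Proof.** By Sard's theorem, $\log\|T\|^2+\langle v,\iota\rangle$ is a Morse function on $\{T\ne0\}$ for almost every $v$. Hence Theorem 5.1 applies, with $\min\varphi=0$. ∎

## 6 Shadows as the obstruction to global convergence

We now drop the curvature assumption; $M$ is still compact.

**6.1. Definition.** A *shadow* is a pair $(\mathcal O,B)$ of nonempty open subsets of the unit tangent bundle and of $M$, such that $\exp(tv)\notin B$ for all $v\in\mathcal O$ and $t\in\mathbb R$.

**Example.** Suppose that $M$ has a Killing field $W$ of nonconstant length. The quantity $g(W,\dot\gamma)$ is constant along each geodesic $\gamma$. Hence, for $\min\|W\|<c<\max\|W\|$, the sets $\{v\mid g(W,v)>c\}$ and $\{x\mid\|W(x)\|<c\}$ form a shadow. In particular, round spheres, Grassmann manifolds and the groups $SO(k)$, $k\ge3$, have shadows in their standard metrics.

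Let $\mathcal Z$ be the set of $C^1$ fields having at least one nondegenerate zero. It is open in the $C^1$ topology.

**6.2. Theorem.** *1) If $M$ has a shadow, there are nonempty open sets of fields in $\mathcal Z$ and of initial points for which the method (1)–(2) either breaks down or satisfies $\inf f(x_i)>0$. There are also a Morse function and a nonempty open set of initial points for which (3) does not approach the global minimum, for any $\tau$.*

*2) If $M$ has no shadow, then for a residual set of $X\in\mathcal Z$ there is a residual set of initial points for which the method (1)–(2) never breaks down and $f(x_i)\to0$.*

**Proof.** We shall use a local modification of a field. Adding $\chi(|z|/\rho)\Lambda z$ in normal coordinates at $y$ changes $\nabla X(y)$ by a prescribed linear map $\Lambda$. It preserves $X(y)$, has arbitrarily small support, and has $C^1$ norm at most $C\|\Lambda\|$.

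1) Take $v\in\mathcal O$, based at $p$. A neighbourhood of $p$ is disjoint from $B$. Start from a field with finitely many zeros, at least one of them nondegenerate. Move the zeros into $B$ by an isotopy, and normalize the field to unit length outside $B$.

By a local modification and renormalization, we may arrange that $\nabla X(p)$ has kernel $\mathbb Rv$ and range $X(p)^\perp$. Multiply $X$ by a smooth function $h$ such that $h(p)=1$ and $h>1$ elsewhere. This does not change $X(p)$ or $\nabla X(p)$.

Since $X(p)$ is not in the range of $\nabla X(p)$, the Newton vector of a field $X'$ at $x$, whenever defined, tends to infinity as $(X',x)\to(X,p)$. Its direction approaches $\pm v$. Hence there is a neighbourhood $V$ of $p$ such that, for all $X'$ which are $C^1$-close to $X$, every Newton geodesic starting in $V$ misses $B$.

Choose $\eta\in(0,1)$ with $\{x\notin B\mid h(x)\le1+2\eta\}\subset V$, and require also $\|X'-X\|<\eta/2$. The set
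$$\{x\notin B\mid\|X'(x)\|\le1+\eta\}$$
lies in $V$ and contains a fixed neighbourhood of $p$. It is invariant under every step along a Newton geodesic which does not increase the energy. On this set $\|X'\|\ge\frac12$.

For steepest descent, take a Morse function equal to $\frac12d(p,\cdot)^2$ near $p$, positive outside $B\cup\{p\}$, and negative somewhere in $B$. Start at $\exp_p(sw)$, with $w\in\mathcal O\cap T_pM$ and $s\neq0$ small. The search geodesic misses $B$, so the test forces $t_i\le1/(2\sigma)$. The next iterate is $\exp_p((1-t_i)sw)$, with $|1-t_i|<1$. By induction, $\varphi(x_i)\ge0>\min\varphi$ for all $i$.

2) Let $\mathcal G_k\subset\mathcal Z\times M$ consist of the pairs $(X,x_1)$ for which $x_1,\dots,x_k$ exist, $X\ne0$ and $\nabla X$ is invertible at these points, and the first $k-1$ accepted tests (2) hold strictly. This set is open.

It is also dense, by induction on $k$. Indeed, a new iterate differs from the previous ones. By a small modification near it we can make the field nonzero there, its derivative invertible, and the accepted test strict. The other tests are strict and persist.

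Let $\mathcal U_\varepsilon$ be the interior of the set of pairs for which some iterate has energy less than $\varepsilon$. We prove that $\mathcal U_\varepsilon$ is dense. It is enough to approximate a pair in $\bigcap_k\mathcal G_k\setminus\mathcal U_\varepsilon$. For such a pair, $f(x_i)\ge\varepsilon$ for all $i$. The Newton vectors are unbounded, since otherwise the uniform continuity of $df$ would give $\inf r_i>0$ and $f(x_i)\to0$.

Choose $k\ge2$ with $\|N(x_k)\|$ large, so that $\|\nabla_eX\|$ is small for $e=N(x_k)/\|N(x_k)\|$. Let $B=\{f<(1-2\sigma)\varepsilon/2\}$, which is nonempty and open.

Under small modifications of $\nabla X(x_{k-1})$, the vector $N(x_{k-1})$ ranges over a neighbourhood of its original value. The regular points of the exponential map are dense, so $x_k$ covers an open set arbitrarily near its original position.

Since there is no shadow, we may thus arrange that some unit vector $e'$ at $x_k$, arbitrarily close to $e$, generates a geodesic meeting $B$. By the Poincaré recurrence theorem, we may choose $x_k$ and $e'$ so that this geodesic meets $B$ at arbitrarily large times $s$.

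Put $w=se'$, and modify the field at $x_k$ with
$$\Lambda=-(\nabla_wX+X(x_k))\,g(w,\cdot)/s^2,\qquad\|\Lambda\|\le\|\nabla_{e'}X\|+\|X(x_k)\|/s .$$
This modification is $C^1$-small. A further arbitrarily small change on $w^\perp$ makes the derivative invertible, and then $N(x_k)=w$. We choose the supports to avoid all previous iterates and all previous trial points other than $x_k$. The earlier steps are then unchanged.

The full step from $x_k$ lands in $B$, passes (2) strictly, and has energy less than $\varepsilon$. The modified pair therefore lies in $\mathcal U_\varepsilon$.

Thus $\bigcap_k(\mathcal G_k\cap\mathcal U_{1/k})$ is residual, and the Kuratowski–Ulam theorem finishes the proof. ∎

**Remark.** Flat tori have no shadows, because geodesics with rationally independent slopes are dense. They are covered by the $C^1$-generic statement of Theorem 6.2. Whether the $C^\infty$ almost everywhere statement of Theorem 4.1 holds on them is not decided here, since our proof uses the exponential divergence of geodesics.
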